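\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed,color}
\definecolor{shadecolor}{rgb}{0.9,0.9,0.9}

\newcommand{\ALG}{\textsc{Alg}}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\CEN}{\textsc{Cen}}
\newcommand{\SCAN}{\textsc{Scan}}
\newcommand{\SWEEP}{\textsc{Sweep}}
\newcommand{\COVER}{\textsc{Cover}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Deterministic Service Migration in Virtual\\
Networks with Heterogeneous Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
A virtual server can follow its clients through a network, but latency
determines what a location is worth, while bandwidth determines what it
costs to get there. For one server, $n$ nodes, and a ratio $\mu$ between
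the largest and the smallest bandwidth, the best deterministic
competitive ratios known to us are $O(\mu\log n)$ and $2n-1$.

This paper shows that for one provider, arbitrary link latencies and
$1\le\mu\le\sqrt n$, the optimal deterministic ratio is
$\Theta(\mu\log n/\log(2\mu))$. For larger $\mu$ the improvement is
polynomial. We determine the ratio up to a factor $O(\log n)$ for
$\mu=n^\gamma$ and every fixed $\gamma$ below the golden ratio $\varphi$.
For example, it lies between $\Omega(n^{3/4})$ and $O(n^{3/4}\log n)$ for
$\mu=n$. For $\gamma\ge\varphi$ it is $n^{1-o(1)}$. The algorithms also
apply to multiple providers, the second with further logarithmic factors.
For multiple providers and large transit costs, we prove a deterministic
lower bound of $\Omega(n^{1/3})$ with hop-count access costs, which
refutes an earlier polylogarithmic bound.
\end{abstract}

\section{Introduction}

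Network virtualization lets an operator relocate a running service when
its users move. A good location shortens response times, but reaching it
requires a bulk transfer of the server state. The operator must weigh
these costs without knowing where the next requests will appear.

Arora, Bienkowski, Feldmann, Schaffrath and Schmid~\cite{arora} analyzed
this decision with competitive analysis. Their deterministic algorithm
\CEN\ is $O(\log n)$-competitive on $n$ nodes if all links have the same
bandwidth. If bandwidths differ by a factor $\mu$, the guarantee becomes
$O(\mu\log n)$: the analysis prices each online migration at the slowest
link and each offline migration at the fastest.

This paper asks how much better a deterministic algorithm can do if it
takes the fast links into account. It can save a factor of order
$\log\mu$ for $\mu\le\sqrt n$, and no more. For larger $\mu$ it can save a
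polynomial factor, and the optimal exponents are given by Fibonacci
numbers.

\subsection{Related Work}

\textbf{Service Migration.} Bienkowski et al.~\cite{visa} introduced the
problem and gave a randomized $O(\mu\log n)$-competitive algorithm. Our
starting point is its deterministic counterpart in~\cite{arora}, from
which we take the model and the use of epochs and counters. The journal
article~\cite{ton} also obtains logarithmic ratios in a simplified
scenario. A lower bound of $\Omega(\log n/\log\log n)$ follows from online
function tracking~\cite{tracking,arora}. We know of no later improvement
of the deterministic dependence on $\mu$.

\textbf{Task Systems.} Service migration is a metrical task system on $n$
states, so the deterministic ratio is at most $2n-1$~\cite{bls}. Against
oblivious adversaries, Bubeck et al.~\cite{bcll} achieve randomized ratios
of $O(\log n)$ on hierarchically separated trees and $O(\log^2n)$ on all
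metrics. These bounds do not involve $\mu$, which is why we study
deterministic algorithms.

\textbf{Restricted Requests.} The work closest to ours in technique is
that of Bubeck and Rabani~\cite{br} on task systems with few request
types, continued by Gan, Sun and Umboh~\cite{gsu}. We use their choice of
a state that is not among the worst for any request type, and adapt the
accompanying amortization~\cite[Lemmas~8 and~9]{br}. Their lower bounds
use geometric cost scales and an adversary that moves cheaply inside a
subtree, and so do ours. In our problem there are $n$ request types, and
the triangle inequality for latencies has to replace the bound on their
number.

\textbf{Other.} When one metric governs both access and movement,
constant ratios are known for page migration~\cite{bbm}, and ratios
independent of $n$ for clustering with movement costs~\cite{chm}. These
results do not cover two unrelated metrics. We also use the greedy
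filtering of balls from facility location~\cite{sta} and the sparse covers
of Awerbuch and Peleg~\cite{ap}. We include proofs of the versions we need.

\subsection{Contributions and Organization}

Let $\rho(n,\mu)$ be the optimal deterministic competitive ratio for one
server, in the worst single-provider network with at most $n$ nodes,
bandwidth ratio at most $\mu$, and arbitrary link latencies. Let $F_0=0$,
$F_1=F_2=1,\dots$ be the Fibonacci numbers, and let
$\varphi=(1+\sqrt5)/2$. For $L\ge1$ define
\begin{align*}
K_L&=\left(\mu^{F_{2L+1}}\,n^{F_{2L+1}-1}\right)^{1/(F_{2L+3}-1)},\\
\gamma_L&=\frac{F_{2L+1}-1}{F_{2L}+1}.
\end{align*}
The numbers $\gamma_L=\frac12,1,\frac43,\frac32,\dots$ increase to
$\varphi$. We prove the following.
\begin{itemize}
\item For $1\le\mu\le\sqrt n$, we have
$\rho(n,\mu)=\Theta(\mu\log n/\log(2\mu))$
(Theorems~\ref{thm:scan} and~\ref{thm:lowsmall}).
\item For fixed $L$ and $n^{\gamma_L}\le\mu\le n^{\gamma_{L+1}}$, the
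ratio $\rho(n,\mu)$ is $\Omega(K_L)$ and $O(K_L\log n)$
(Theorems~\ref{thm:cover} and~\ref{thm:lowlarge}).
\item For $\mu\ge n^\varphi$, we have $\rho(n,\mu)=n^{1-o(1)}$
(Corollary~\ref{cor:golden}).
\end{itemize}
Table~\ref{tab} lists the first ranges.

\begin{table}[h]
\caption{The ratio $\rho(n,\mu)$ and the factor between our bounds.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Range of $\mu$ & Ratio & Gap\\
\hline
$[1,\,n^{1/2}]$ & $\mu\log n/\log(2\mu)$ & $O(1)$\\
$[n^{1/2},\,n]$ & $(\mu^2n)^{1/4}$ & $O(\log n)$\\
$[n,\,n^{4/3}]$ & $(\mu^5n^4)^{1/12}$ & $O(\log n)$\\
$[n^{4/3},\,n^{3/2}]$ & $(\mu^{13}n^{12})^{1/33}$ & $O(\log n)$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:model} describes the model. Section~\ref{sec:intra}
presents the two algorithms and Section~\ref{sec:lower} the lower bounds.
Section~\ref{sec:inter} treats multiple providers and gives a
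counterexample to Theorem~IV.2 of~\cite{arora}.
Section~\ref{sec:conclusion} concludes.

\section{Architecture}\label{sec:model}

\subsection{General Cost Model}

We use the model of the formal analysis in~\cite{arora}. One server is
hosted in a connected substrate network $G=(V,E)$ with $n\ge2$ nodes. A
request at $r$ to a server at $v$ costs the shortest-path latency
$d(r,v)$. There is no load-dependent cost.

Migration along a path costs $\max_e\mathrm{size}/\omega(e)$, where
$\mathrm{size}$ is the size of the server and $\omega(e)$ is the bandwidth
of link $e$ on the path. Each provider boundary on the path adds a transit
cost $\pi$. Let $m(u,v)$ be the cost of a cheapest migration from $u$ to
$v$. Then $m$ is a metric. With one provider it is an \emph{ultrametric}:
$m(u,w)\le\max\{m(u,v),m(v,w)\}$.

After scaling all costs by a common factor, we have
\[
1\le m(u,v)\le\mu\qquad\text{for all }u\ne v.
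\]
With one provider, we can take $\mu=\max_{e,e'}\omega(e)/\omega(e')$. Our
algorithms work for any two metrics $d$ and $m$ with this normalization.

Conversely, any metric $d$ and any ultrametric $m$ with nonzero values in
$[1,\mu]$ arise from a single-provider network of bandwidth ratio at most
$\mu$. Take the complete graph, and give link $\{u,v\}$ latency $d(u,v)$
and bandwidth $\mathrm{size}/m(u,v)$. In the lower bounds, every node is an
access point.

We write $B(v,x)=\{u:m(u,v)\le x\}$ and $B_U(v,x)=B(v,x)\cap U$. The
\emph{latency ball} $\{u:d(u,v)\le x\}$ is denoted by $B^d(v,x)$. The
diameter of a node set always refers to $m$, and
$d(v,X)=\min_{u\in X}d(v,u)$. Logarithms are binary unless written $\ln$.

\subsection{Competitive Analysis}

In round $t$, a multiset $\sigma_t$ of requests arrives. The algorithm may
migrate, and then it pays the access costs. It is $\rho$-competitive if
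$\ALG(\sigma)\le\rho\cdot\OPT(\sigma)+c$ for every input $\sigma$, where
$\OPT$ is the optimal offline cost and $c$ depends only on the network.

As in~\cite{bls}, we describe algorithms in continuous time. During
$[t,t+1)$, a server at $v$ pays at rate $\sum_{r\in\sigma_t}d(r,v)$, and it
may migrate finitely often. To obtain an algorithm in the round model,
simulate the round and serve $\sigma_t$ from the cheapest node visited.
This does not increase the access cost. By the triangle inequality, it
does not increase the total migration cost either. Our algorithms migrate
finitely often per round, since they make only a bounded number of moves
before some counter has to grow by $1$.

For a time interval $I$ and a nonempty set $X\subseteq V$, let $C_I(X)$ be
the integral over $I$ of the rate $\sum_{r\in\sigma_t}d(r,X)$. Let $w(I)$
be the integral of $|\sigma_t|$, and write $C_I(v)=C_I(\{v\})$.
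Integrating $|d(r,X)-d(v,X)|\le d(r,v)$ gives
\begin{equation}\label{eq:tri}
\bigl|\,C_I(X)-w(I)\,d(v,X)\,\bigr|\le C_I(v).
\end{equation}

All time intervals are half-open. The cost of an offline schedule in $I$
consists of its access cost in $I$ and its migrations strictly inside $I$.
We use the following observation repeatedly.

\begin{lemma}\label{lem:opt}
Suppose an offline schedule starts $I$ at $y$ and stays in $U$ during $I$.
If $C_I(B_U(y,R))\ge R$, it pays at least $R$ in $I$. If $C_I(y)\ge1$, it
pays at least $1$ in $I$.
\end{lemma}
\begin{proof}
Leaving $B_U(y,R)$ costs more than $R$, and staying inside costs at least
$C_I(B_U(y,R))$. Likewise, leaving $y$ costs at least $1$, and staying
there costs $C_I(y)$.
\end{proof}

\section{Competitive Intra-Provider Migration}\label{sec:intra}

We present two algorithms, \SCAN\ for small $\mu$ and \COVER\ for large
$\mu$. Both use the following standard filtering step~\cite{sta}.

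\begin{lemma}\label{lem:filter}
For any radii $f:V\to[0,\infty)$, there is a set of \emph{centers} $c$
whose balls $B^d(c,f(c))$ are pairwise disjoint, such that each $v\in V$
has a center $c$ with $f(c)\le f(v)$ and $d(v,c)\le2f(v)$.
\end{lemma}
\begin{proof}
Process the nodes by increasing radius, and select a node if its ball is
disjoint from those already selected. The ball of an unselected node $v$
meets that of an earlier center $c$, so $d(v,c)\le f(v)+f(c)\le2f(v)$.
\end{proof}

\subsection{The \SCAN\ Algorithm}

A migration of \CEN\ may cost $\mu$ and eliminate only a constant fraction
of the candidate nodes. \SCAN\ spends the same budget on one expensive
migration and about $\mu^{1/3}$ cheap ones. Either this eliminates almost
all candidates, or it shows that many whole neighborhoods are expensive.
Set
\[
b=\lceil\mu^{1/3}\rceil+1,\qquad R=\mu^{2/3}.
\]

\begin{shaded}
\SCAN\ keeps two node sets $A$ and $Y$, both initially $V$, and works in
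\emph{phases}.

1. For each $v\in V$, let $f(v)$ be the least radius with
$|B^d(v,f(v))\cap A|>|A|/b$. Let $c_1,\dots,c_q$ be the centers from
Lemma~\ref{lem:filter}.

2. Choose $y\in Y$ such that, for each $i$, at least $|Y|/b$ nodes
$y'\in Y$ satisfy
\[
d(c_i,B(y',R))\ge d(c_i,B(y,R)).
\]

3. For $i=1,\dots,q$, migrate to a node $a_i\in B(y,R)$ of least latency
to $c_i$, and stay until the access cost of this stay is $R+10$.

4. Let $P$ be the time interval of the phase. Remove from $A$ all $v$ with
$C_P(v)\ge1$. Remove from $Y$ all $y'$ with $C_P(B(y',R))\ge R$.

5. If $A$ is empty, a \emph{small epoch} ends and $A$ is reset to $V$. If
$Y$ is empty, a \emph{large epoch} ends and $Y$ is reset to $V$.
\end{shaded}

The two kinds of epochs run independently and need not be nested.

\begin{lemma}\label{lem:phasecost}
The node $y$ in Step~2 exists, and a phase costs at most $40\mu$.
\end{lemma}
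\begin{proof}
The balls of the centers are disjoint and each contains more than $|A|/b$
nodes of $A$, so $q<b$. Fix $i$. If some nodes of $Y$ violate the
condition for $i$, take the violator $y$ with the least value of
$d(c_i,B(y,R))$. Every violator has at least this value, so there are
fewer than $|Y|/b$ violators. Hence some node violates none of the $q$
conditions.

The first migration of a phase costs at most $\mu$, and each later one at
most $2R$. Since $b\le3\mu^{1/3}$ and $R\ge1$, the phase costs at most
$\mu+b(3R+10)\le40\mu$.
\end{proof}

\begin{lemma}\label{lem:progress}
Step~4 leaves at most $|A|/b$ nodes in $A$, or it removes at least $|Y|/b$
nodes from $Y$.
\end{lemma}
\begin{proof}
Let $A'=\{v\in A:C_P(v)<1\}$ and suppose that $|A'|>|A|/b$. Fix $v\in A'$.
By~\eqref{eq:tri}, each $v'\in A'$ satisfies
$w(P)\,d(v,v')\le C_P(v)+C_P(v')<2$. Thus $f(v)\le2/w(P)$, and some center
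$c_i$ has $d(v,c_i)\le4/w(P)$. Applying~\eqref{eq:tri} again gives
$C_P(c_i)\le5$.

Let $J\subseteq P$ be the $i$-th stay in Step~3. Then
\[
R+10=C_J(a_i)\le w(J)\,d(c_i,a_i)+5.
\]
By Step~2, at least $|Y|/b$ nodes $y'\in Y$ have
$d(c_i,B(y',R))\ge d(c_i,a_i)$. For each of them, \eqref{eq:tri} yields
\[
C_J(B(y',R))\ge w(J)\,d(c_i,a_i)-5\ge R,
\]
so it is removed.
\end{proof}

\begin{theorem}\label{thm:scan}
For any metrics $d$ and $m$, \SCAN\ is
$O\bigl(\mu+\mu\log n/\log(2\mu)\bigr)$-competitive.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:opt}, \OPT\ pays at least $1$ in each complete small
epoch and at least $R$ in each complete large epoch. The first case of
Lemma~\ref{lem:progress} occurs at most $\log_bn+1$ times per small epoch.
The second occurs at most $b\ln n+1$ times per large epoch. Hence the
number of complete phases is at most
\[
(\OPT+1)(\log_bn+1)+\Bigl(\frac{\OPT}{R}+1\Bigr)(b\ln n+1).
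\]
We have $\log b\ge\frac14\log(2\mu)$ and
$b/R\le3\mu^{-1/3}=O(1/\log(2\mu))$. Lemma~\ref{lem:phasecost} completes
the proof.
\end{proof}

\subsection{The \SWEEP\ Procedure}

For large $\mu$, we first remove short migrations from the problem. From
now on, $R\ge1$ is a parameter to be chosen later. A \emph{group} is a
nonempty node set of diameter at most $6R$. A \emph{group strategy}
occupies one group at each time. It pays $C_I(X)$ for occupying $X$ during
$I$, and the diameter of $X\cup X'$ for switching from $X$ to $X'$.

\begin{lemma}\label{lem:emulate}
Every online group strategy can be turned into a migration algorithm whose
cost is larger by at most $O(R\log n)\cdot\OPT$ plus a constant.
\end{lemma}
\begin{proof}
Simulate \SCAN\ on the same requests with all migration costs set to $1$,
and let $z$ be its current node. This change does not increase the
optimum. By Theorem~\ref{thm:scan}, the access cost of $z$ plus the number
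of its moves is at most $O(\log n)\cdot\OPT$ plus a constant.

Keep the real server at a node $a$ of the current group $X$ with least
latency to $z$, breaking ties in a fixed order. For every request $r$,
\[
d(r,a)\le d(r,z)+d(z,X)\le2d(r,z)+d(r,X).
\]
If $X$ changes, the switching cost pays for the migration. If only $z$
changes, the migration costs at most $6R$.
\end{proof}

The next lemma plays the role of the gravity center of~\cite{arora} for a
family of small sets.

\begin{lemma}\label{lem:center}
Let $s\ge1$ be an integer and $\A$ a nonempty family of nonempty sets of
at most $s$ nodes each. There is an $X\in\A$ such that, for every
$r\in V$, at least $|\A|/(s+1)$ sets $X'\in\A$ satisfy
$d(r,X')\ge d(r,X)/3$.
\end{lemma}
\begin{proof}
Let $f(r)$ be the least radius such that more than $s|\A|/(s+1)$ sets of
$\A$ meet $B^d(r,f(r))$. By minimality, at least $|\A|/(s+1)$ sets $X'$
have $d(r,X')\ge f(r)$.

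Let Lemma~\ref{lem:filter} give $q$ centers. Each set meets at most $s$ of
their disjoint balls. Thus $q\cdot s|\A|/(s+1)<s|\A|$, so $q\le s$. Each
ball is missed by fewer than $|\A|/(s+1)$ sets, and therefore some
$X\in\A$ meets all $q$ balls. For any $r$ and its center $c$, we obtain
$d(r,X)\le d(r,c)+f(c)\le3f(r)$.
\end{proof}

\begin{shaded}
\SWEEP\ is given at most $n$ groups of at most $s$ nodes each. For each
group, a counter accumulates its access cost since the start of the
procedure and stops at $R$. The group is \emph{active} while its counter
is below $R$.

A phase begins with the family $\A$ of active groups. \SWEEP\ occupies the
group $X$ given by Lemma~\ref{lem:center} until at least $|\A|/(2s+2)$
groups of $\A$ have become inactive. Then the next phase begins. The
procedure ends when no group is active.
\end{shaded}

\begin{lemma}\label{lem:sweep}
If all groups lie in a set of diameter at most $D$, where $D\ge R$, then
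\SWEEP\ costs $O(sD\log n)$.
\end{lemma}
\begin{proof}
There are at most $(2s+2)\ln n+1$ phases, so the switches cost
$O(sD\log n)$.

During a phase, each request $r$ has latency at least $d(r,X)/3$ to at
least $|\A|/(2s+2)$ groups that are still active. The sum of the counters
therefore grows at least $|\A|/(6s+6)$ times as fast as the access cost of
\SWEEP. Consider all phases with $M/2<|\A|\le M$. During them, at most $M$
counters grow, each by at most $R$. Their total access cost is thus at
most $12(s+1)R$. Summing over the $O(\log n)$ relevant powers of two $M$
proves the claim.
\end{proof}

\subsection{The \COVER\ Algorithm}

\SWEEP\ deals cheaply with an offline server whose neighborhood is small.
Large neighborhoods can be covered by few regions, and we treat these
regions recursively. The regions come from the construction of Awerbuch
and Peleg~\cite{ap}. Let $\kappa=1$ if $m$ is an ultrametric, and
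$\kappa=4\log n+6$ otherwise.

\begin{lemma}\label{lem:regions}
For $H\subseteq U\subseteq V$ and $x>0$, there are sets $W_1,\dots,W_k$ of
diameter at most $\kappa x$ with $\sum_i|W_i|\le2|U|$. Each $W_i$ is a
nonempty union of balls $B_U(y,x)$ with $y\in H$, and each such ball lies
in some $W_i$.
\end{lemma}
\begin{proof}
In an ultrametric, distinct balls of radius $x$ are disjoint and have
diameter at most $x$, so we take the balls themselves.

Otherwise, repeat the following while balls remain. Let $X_0$ be a
remaining ball, and let $X_{j+1}$ be the union of all remaining balls that
meet $X_j$. Stop at the first $j$ with $|X_{j+1}|\le2|X_j|$. Output
$X_{j+1}$ and discard the balls that meet $X_j$. Since $j\le\log n$, the
output has diameter at most $2x+4x(j+1)\le\kappa x$. The stopping sets
$X_j$ of different iterations are disjoint, which gives the size bound.
\end{proof}

For $L\ge1$, let
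\[
\alpha_L=\frac{F_{2L+1}-1}{F_{2L+2}-1},\qquad
\beta_L=\frac{F_{2L+1}}{F_{2L+2}-1}.
\]
Then $\alpha_1=\frac12$, $\beta_1=1$ and $0<\alpha_L<\beta_L\le1$. Put
$\eta_L=2+2\beta_L-\alpha_L>2$. The Fibonacci recurrence gives
$\eta_L=(F_{2L+4}-1)/(F_{2L+2}-1)$, and hence
\begin{equation}\label{eq:exp}
\alpha_{L+1}=\frac{1+\beta_L}{\eta_L},\qquad
\beta_{L+1}=1-\frac1{\eta_L}.
\end{equation}

The group strategy $\COVER_L(U,D)$ takes a number $D\ge R$ and a nonempty
set $U$ of diameter at most $D$. It occupies only subsets of $U$, although
requests may arrive anywhere in $V$. Write $N=|U|$ and $\delta=D/R$. Given
a threshold $s$, call $y\in U$ \emph{light} if $|B_U(y,R)|\le s$, and
\emph{heavy} otherwise. To \emph{sweep} means to run \SWEEP, with size
bound $\lfloor s\rfloor$, on the balls $B_U(y,R)$ of the light nodes. A
sweep is skipped if there is no light node, in particular if $s<1$.

\begin{shaded}
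$\COVER_1(U,D)$ sets $s=\sqrt N$. It chooses a maximal set $H$ of heavy
nodes whose balls $B_U(y,R)$ are pairwise disjoint, and runs
$\lceil\delta\rceil$ epochs. In each epoch it first sweeps once. Then, for
each $y\in H$ in turn, it occupies $B_U(y,3R)$ until it has paid access
cost $R$ there.

\smallskip
$\COVER_{L+1}(U,D)$ sets
\[
s=\bigl(N^{1+\beta_L}/\delta\bigr)^{1/\eta_L},\qquad \tau=N/s^2.
\]
If $\tau<1$, it runs $\COVER_1(U,D)$. Otherwise it applies
Lemma~\ref{lem:regions} to the set of all heavy nodes with $x=\tau R$, and
runs $\lceil\delta/\tau\rceil$ epochs. In each epoch it first sweeps
$\lceil\tau\rceil$ times. Then it calls $\COVER_L(W_i,\kappa\tau R)$ for
$i=1,\dots,k$ in turn.
\end{shaded}

\begin{lemma}\label{lem:certify}
An offline schedule that stays in $U$ during a complete call of
$\COVER_L(U,D)$ pays at least $D$ during the call.
\end{lemma}
\begin{proof}
Consider an epoch of $\COVER_1$ that the schedule starts at $y$. If $y$ is
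light, the ball $B_U(y,R)$ accumulates cost $R$ during the sweep. If $y$
is heavy, its ball meets that of some $y'\in H$. It is then contained in
$B_U(y',3R)$, and again accumulates cost at least $R$. By
Lemma~\ref{lem:opt}, each of the $\lceil\delta\rceil$ epochs costs the
schedule at least $R$.

For $\COVER_{L+1}$ we use induction and may assume $\tau\ge1$. It suffices
to show that each epoch costs the schedule at least $\tau R$. Suppose that
it pays less in some epoch. Each sweep that it starts at a light node
costs it at least $R$. Hence it visits a heavy node $y$ during the epoch.
(If the sweeps are skipped, all nodes are heavy.) As it pays less than
$\tau R$, it spends the entire epoch in $B_U(y,\tau R)$, and thus in one
set $W_i$. By induction, it pays at least $\kappa\tau R$ during the call
on $W_i$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:covercost}
Apart from the switch to its first group, a complete or incomplete call of
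$\COVER_L(U,D)$ costs at most $Q_LN^{\alpha_L}\delta^{\beta_L}D$, where
$Q_L=c_L\kappa^{2L-2}\log n$ and $c_L\ge1$ depends only on $L$.
\end{lemma}
\begin{proof}
Every switch inside $U$ costs at most $D$. In $\COVER_1$ we have
$|H|\le\sqrt N$. By Lemma~\ref{lem:sweep}, each of its at most $2\delta$
epochs costs $O(\sqrt N\,D\log n)$, as required.

Now consider $\COVER_{L+1}$, and write $\alpha,\beta,\eta$ for
$\alpha_L,\beta_L,\eta_L$. By~\eqref{eq:exp},
$N^{\alpha_{L+1}}\delta^{\beta_{L+1}}=s\delta$. It thus suffices to prove
a bound of $O(\kappa^2Q_L\,s\delta D)$. If $\tau<1$, then $s>\sqrt N$, and
this follows from the bound for $\COVER_1$.

Let $\tau\ge1$. The definitions of $s$ and $\tau$ give
\[
\tau^{1+\beta}s^\alpha=\delta,\qquad
\tau=N^{-\alpha/\eta}\delta^{2/\eta}\le\delta.
\]
The sweeps of one epoch cost $O(\tau sD\log n)$. Each $W_i$ contains
$B_U(y,R)$ for a heavy node $y$, so $|W_i|>s$ and
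$|W_i|^\alpha\le|W_i|s^{\alpha-1}$. Including the switch into $W_i$, the
call on $W_i$ therefore costs at most
\[
D+Q_L|W_i|^\alpha(\kappa\tau)^{1+\beta}R
\le(1+\kappa^2Q_L)\frac{|W_i|}{s}D.
\]
Since $\sum_i|W_i|/s\le2N/s=2\tau s$, an epoch costs
$O(\kappa^2Q_L\,\tau sD)$. There are at most $2\delta/\tau$ epochs.
\end{proof}

\begin{theorem}\label{thm:cover}
Fix $L\ge1$. For all $n$ and $\mu$, there is a deterministic algorithm that
is $O(K_L\log n)$-competitive in single-provider networks, and
$O(K_L\log^{2L-1}n)$-competitive for an arbitrary migration metric.
\end{theorem}
\begin{proof}
If $K_L>\mu$, use \SCAN. Otherwise set $R=K_L$, which is the solution of
$n^{\alpha_L}(\mu/R)^{\beta_L}=R$, and call $\COVER_L(V,\mu)$ repeatedly.
By Lemma~\ref{lem:certify}, there are at most $\OPT/\mu+1$ calls. By
Lemma~\ref{lem:covercost}, each costs at most $\mu+Q_LK_L\mu$. The group
strategy is therefore $O(Q_LK_L)$-competitive, and
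Lemma~\ref{lem:emulate} adds $O(K_L\log n)$ to this ratio.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The networks in this section belong to one provider. In each of them, the
adversary places requests that the offline server can usually reach over
fast links, while the online server cannot.

\subsection{Small Bandwidth Ratios}

\begin{theorem}\label{thm:lowsmall}
For $n\ge4$ and $1\le\mu\le\sqrt n$, we have
$\rho(n,\mu)=\Omega(\mu\log n/\log(2\mu))$.
\end{theorem}
\begin{proof}
Let $b=\max\{2,\lfloor\mu\rfloor\}$ and
$h=\lfloor\log n/(2\log b)\rfloor\ge1$. Let $k=\lceil\mu\rceil$ and
$M=2kh$. The nodes are the pairs $(x,y)$ of words in $\{1,\dots,b\}^h$
with $x_i\ne y_i$ for all $i$. There are at most $b^{2h}\le n$ of them.
Migration between distinct nodes costs $1$ if their first words agree, and
$\mu$ otherwise. Their latency is $M^{-\ell}$, where $\ell$ is the length
of the longest common prefix of their second words. Both functions are
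ultrametrics.

In a phase of $h$ rounds, the adversary builds a word $y$. If the online
server starts round $i$ at a node with first word $x$, the adversary sets
$y_i=x_i$. It then issues $kM^{i-1}$ requests at a node whose second word
begins with $y_1\cdots y_i$. Every node $(x,y')$ has $y'_i\ne y_i$, so its
latency to these requests is at least $M^{-(i-1)}$. The algorithm thus
pays at least $\mu$ in the round, whether or not it changes its first word.

An epoch consists of $b-1$ phases and costs the algorithm at least
$(b-1)h\mu$. Some word $x^*$ differs in every position from all $b-1$
words built in the epoch. The offline server spends the phase with word
$y$ at $(x^*,y)$, where it pays at most $k/M\le1/h$ per round. The epoch
costs it at most $\mu+2(b-1)\le3\mu$. Repeating epochs shows that the
ratio is at least $(b-1)h/3$. Finally, $b-1\ge\mu/3$ and
$h\ge\log n/(4\log(2\mu))$.
\end{proof}

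\subsection{Large Bandwidth Ratios}

A \emph{pattern} is a finite set of \emph{sites} with an ultrametric
$\dist$ whose nonzero values are at least $1$. Each site $X$ holds a
nonempty set of \emph{colors}, and has an \emph{attack color} $a(X)$ that
it does not hold. The \emph{size} of the pattern is the number of pairs
$(X,c)$ such that $X$ holds $c$.

A \emph{walk} is a sequence $X_1,\dots,X_T$ of sites, and its length is
$\sum_{t<T}\dist(X_t,X_{t+1})$. An \emph{escape} from this walk is a walk
$Z_1,\dots,Z_T$ in which $Z_t$ holds $a(X_t)$ for every $t$. The pattern
has \emph{gain} $g$ if every walk of length $\ell$ has an escape of length
at most $\ell/g$.

\begin{lemma}\label{lem:realize}
If a pattern has size at most $N$, diameter at most $D$ and gain $g$, then
$\rho(N,KD)\ge\min\{K,g\}/3$ for every $K\ge1$.
\end{lemma}
\begin{proof}
Create a node $(X,c)$ whenever $X$ holds $c$. Migration costs $1$ inside a
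site, and $K\dist(X,X')$ between sites $X\ne X'$. Distinct nodes have
latency $1$ if their colors agree, and $K$ otherwise. Both functions are
ultrametrics, and migration costs lie in $[1,KD]$.

If the online server starts round $t$ in site $X_t$, issue one request at
a node of color $a(X_t)$. Such a node exists because escapes exist. Let
$\ell$ be the length of $X_1,\dots,X_T$. Each round costs the algorithm at
least $K$, so $\ALG\ge K\max\{T,\ell\}$. The offline server takes a
shortest escape and serves round $t$ from $(Z_t,a(X_t))$. It pays at most
\[
KD+2T+\frac{K\ell}{g}\le KD+\Bigl(\frac2K+\frac1g\Bigr)\ALG.
\]
The claim follows as $T\to\infty$.
\end{proof}

\begin{lemma}\label{lem:base}
For every integer $q\ge1$, there is a pattern of size $q(q+1)$, diameter
$1$ and gain $q$.
\end{lemma}
\begin{proof}
Take sites $0,\dots,q$ at mutual distance $1$. Site $i$ has attack color
$i$ and holds the other $q$ colors. Cut a walk greedily into maximal
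blocks that visit at most $q$ distinct sites. During a block, the escape
stays at a site that the block does not visit. Each block but the last,
together with the next entry, visits all $q+1$ sites and so contains at
least $q$ moves. Each move of the escape is thus charged to $q$ moves of
the walk, and no move is charged twice.
\end{proof}

The next construction mirrors the recursion of \COVER. The offline server
normally waits at a site with many colors. It enters a nearby copy of a
smaller pattern only while the online server is in the same region.

\begin{lemma}\label{lem:lift}
Let $u,D,S$ be positive integers with $S\ge\max\{2,D\}$, and let $c\ge1$.
Suppose a pattern $P$ has size at most $N$, diameter at most $D$ and gain
$u/c$. Then some pattern has size at most $SD(5N+3S)$, diameter at most
$uD$ and gain $uSD/(c+8)$.
\end{lemma}
\begin{proof}
Add new colors $x_1,\dots,x_S$ and $y_1,\dots,y_D$. For each of the $SD$
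pairs $(i,j)$, create a \emph{region} with the following sites.
\begin{itemize}
\item The \emph{home} holds all old and new colors except its attack color
$x_i$.
\item The \emph{spare} holds all old colors, $x_i$, and all $y_{j'}$ with
$j'\ne j$. Its attack color is $y_j$.
\item In a \emph{copy} of $P$, each site additionally holds $x_i$ and
$y_j$. Attack colors and distances within the copy are those of $P$.
\end{itemize}
Home and spare are at distance $1$ from each other, and at distance $D$
from the sites of their copy. Different regions are at distance $uD$. This
is an ultrametric. Since $P$ has at most $N$ colors and at most $N$ sites,
a region has size at most
\[
(N+S+D)+(N+D)+3N\le5N+3S.
\]

Cut a walk of length $\ell$ into $k$ \emph{visits}, that is, maximal
segments inside one region. Let $\ell_1,\dots,\ell_k$ be their lengths.
Then $\ell=(k-1)uD+\sum_h\ell_h$. During a visit to $(i,j)$, each attack
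color is $x_i$, $y_j$ or an old color. If $k=1$, staying at the home of a
region with another first index is an escape of length $0$. So let
$k\ge2$, which gives $k\le2\ell/(uD)$.

Choose a region $(i^*,j^*)$ uniformly at random. We build an escape inside
it. During visit $h$, to region $(i,j)$, there are three cases.
\begin{itemize}
\item If $i\ne i^*$, the escape stays at the home.
\item If $i=i^*$ and $j\ne j^*$, it stays at the spare.
\item If $(i,j)=(i^*,j^*)$, it uses the copy. The entries of the visit
that lie in the copy form a walk in $P$ of length at most $\ell_h$. We
follow an escape from this walk of length at most $c\ell_h/u$, or stay at
any site of the copy if there is no such entry. The other entries require
no move, since every site of the copy holds $x_i$ and $y_j$.
\end{itemize}
By the triangle inequality, we may bound the length as if the escape
returned home between visits. The three cases then cost at most $0$, $2$
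and $2D+c\ell_h/u$. The second has probability at most $1/S$, and the
third has probability $1/(SD)$. The expected length is thus at most
\[
\frac{4k}{S}+\frac{c\sum_h\ell_h}{uSD}\le\frac{(c+8)\,\ell}{uSD},
\]
and some region attains this bound.
\end{proof}

\begin{theorem}\label{thm:lowlarge}
Fix $L\ge1$. For $n^{\gamma_L}\le\mu\le n^{\gamma_{L+1}}$, we have
$\rho(n,\mu)=\Omega(K_L)$.
\end{theorem}
\begin{proof}
First let $p\ge2$ and $1\le q\le p$ be integers. Define $u_0=q$, $D_0=1$
and
\[
u_{j+1}=p\,u_j^2D_j,\qquad D_{j+1}=u_jD_j.
\]
By induction, $u_j\ge D_j$ and
\begin{equation}\label{eq:fib}
u_j=p^{F_{2j}}q^{F_{2j+1}},\qquad
u_jD_j=p^{F_{2j+1}-1}q^{F_{2j+2}}.
\end{equation}
For each $j$ there is a pattern of size at most $(3\cdot5^j-1)pu_j$,
diameter at most $D_j$ and gain $u_j/(8j+1)$. For $j=0$ this is
Lemma~\ref{lem:base}. For the inductive step, apply Lemma~\ref{lem:lift}
with $S=pu_j$, and note that $u_jSD_j=u_{j+1}$ and $S^2D_j=pu_{j+1}$.
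Lemma~\ref{lem:realize} with $K=u_L$ now gives
\begin{equation}\label{eq:low}
\rho\bigl(3\cdot5^Lpu_L,\;u_LD_L\bigr)\ge\frac{u_L}{3(8L+1)}.
\end{equation}

It remains to choose $p$ and $q$. As $\theta$ runs from $0$ to $1$, the
quotient
\[
\frac{F_{2L+1}-1+\theta F_{2L+2}}{F_{2L}+1+\theta F_{2L+1}}
\]
moves continuously from $\gamma_L$ to $\gamma_{L+1}$. For some $\theta$ it
equals $\log\mu/\log n$. Hence there are reals $\hat p>1$ and
$\hat q=\hat p^{\,\theta}$ with
\[
n=\hat p^{\,F_{2L}+1}\hat q^{\,F_{2L+1}},\qquad
\mu=\hat p^{\,F_{2L+1}-1}\hat q^{\,F_{2L+2}}.
\]
Cassini's identity $F_{2L}F_{2L+2}=F_{2L+1}^2-1$ implies
$F_{2L}F_{2L+3}+1=F_{2L+1}F_{2L+2}$. Substituting $n$ and $\mu$ into the
definition of $K_L$ therefore gives
\begin{equation}\label{eq:K}
K_L=\hat p^{\,F_{2L}}\hat q^{\,F_{2L+1}}.
\end{equation}

If $\hat p<6\cdot5^L$, then $K_L$ is bounded in terms of $L$ and the claim
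is trivial. Otherwise take $p=\lfloor\hat p/(3\cdot5^L)\rfloor\ge2$ and
$q=\min\{\lfloor\hat q\rfloor,p\}$. By~\eqref{eq:fib}, we have
$3\cdot5^Lpu_L\le n$ and $u_LD_L\le\mu$. Both $p/\hat p$ and $q/\hat q$
are at least $1/(6\cdot5^L)$, so $u_L=\Omega(K_L)$. Since $\rho$ is
nondecreasing in both arguments, \eqref{eq:low} proves the theorem.
\end{proof}

\begin{corollary}\label{cor:golden}
For every fixed $0\le\gamma<\varphi$, there is an $\varepsilon>0$ with
$\rho(n,n^\gamma)=O(n^{1-\varepsilon})$. For $\mu\ge n^\varphi$, we have
$\rho(n,\mu)=n^{1-o(1)}$.
\end{corollary}
\begin{proof}
The fraction $\gamma_{L+1}$ is the mediant of $\gamma_L$ and
$F_{2L+2}/F_{2L+1}$, and the latter is the larger of the two by Cassini's
identity. So $\gamma_L$ increases, and its limit is $\varphi$. For
$\mu=n^{\gamma_L}$, equation~\eqref{eq:K} with $\hat q=1$ gives
$K_L=n^{1-1/(F_{2L}+1)}$. The first claim follows from
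Theorem~\ref{thm:cover}, for an $L$ with $\gamma_L\ge\gamma$. The second
follows from Theorem~\ref{thm:lowlarge} for arbitrarily large $L$,
together with the upper bound $2n-1$ for task systems~\cite{bls}.
\end{proof}

\subsection{Remarks}

For constant $\mu$, Theorem~\ref{thm:lowsmall} shows that the $O(\log n)$
bound of~\cite{arora} cannot be improved for general latencies. The
constructions of this section use links of different latencies. We do not
claim that the same lower bounds hold when access costs are hop counts.

\section{Inter-Provider Migration}\label{sec:inter}

In the multi-provider setting of~\cite{arora}, migration inside a provider
costs $\beta$, and each boundary crossed adds $\pi\ge\beta$. Let $\Delta$
be the largest number of boundaries crossed by a cheapest migration. Since
Section~\ref{sec:intra} allows any migration metric, we obtain the
following.

\begin{corollary}\label{cor:multi}
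Let $\mu=1+\Delta\pi/\beta$. For any number of providers, \SCAN\ is
$O(\mu+\mu\log n/\log(2\mu))$-competitive. For each fixed $L$, there is
also a deterministic $O(K_L\log^{2L-1}n)$-competitive algorithm.
\end{corollary}

Theorem~IV.2 of~\cite{arora} states a deterministic ratio of
$O(\log n\,(\log n_1+\Delta))$, where $n_1$ is the size of the largest
provider. This bound is independent of $\pi/\beta$, and it is
$O(\log^2n)$ for $\Delta=1$. The next theorem shows that it does not hold.

\begin{theorem}\label{thm:multi}
For every $k\ge3$, there is a network with $k$ providers, $n\le k^3$
nodes, constant bandwidth, hop-count access costs, $\Delta=1$, $\beta=1$
and $\pi=k$, in which every deterministic algorithm has competitive ratio
at least $(k-1)/3=\Omega(n^{1/3})$.
\end{theorem}
\begin{proof}
Provider $j$ consists of a hub and, for each $i\ne j$, a separate path of
$k$ links from the hub to a node $v_{j,i}$. For each $i$, the nodes
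$v_{j,i}$ with $j\ne i$ are joined into a clique $T_i$. The network has
$k(1+k(k-1))\le k^3$ nodes. Any two providers meet in some clique, so
$\Delta=1$.

If the online server starts a round in provider $i$, issue one request in
$T_i$. Every route from $T_i$ to provider $i$ traverses a full path of $k$
links. The algorithm thus pays at least $k$ for access or at least $\pi=k$
for transit.

In an epoch of $k-1$ rounds, the algorithm pays at least $k(k-1)$, and
some clique $T_j$ receives no request. The offline server moves to
provider $j$ and serves each request in $T_i$ from $v_{j,i}$. Its first
migration costs at most $k+1$. Each later migration and each access costs
at most $1$. It therefore pays at most $3k$ per epoch.
\end{proof}

\subsection{Remarks}

The proof in~\cite{arora} charges the offline server for every small
epoch. However, a small epoch there shows only that the nodes of the
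current provider are expensive. The offline server in
Theorem~\ref{thm:multi} stays in another provider and moves cheaply within
it. On these networks \SCAN\ is $O(k)$-competitive by
Corollary~\ref{cor:multi}, which is optimal up to a constant factor.

\section{Conclusion}\label{sec:conclusion}

A deterministic migration algorithm benefits from distinguishing fast and
slow links. For one server, one provider and arbitrary latencies, we found
the optimal ratio up to a constant factor for $\mu\le\sqrt n$, and up to a
factor $O(\log n)$ for $\mu=n^\gamma$ with fixed $\gamma<\varphi$. Whether
this last factor can be removed remains open. It would also be interesting
to determine the corresponding tradeoff for hop-count access costs and for
services with several servers.

\end{document}
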